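# When Can Pairwise Learners Achieve Agnostic PAC Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-versus-one classification, each pair of label classes is given to its own learner, the learners do not communicate, and a fixed rule turns their votes into a label. We show that this suffices for agnostic PAC learning of every learnable class $H$ of $k$-label classifiers, however the label classes overlap. Let $d$ be the V-C dimension of the decision regions of $H$, and let opt be the least error in $H$. With suitable learners, a knockout tournament attains error $\mathrm{opt}+\epsilon$ from $d\,(k/\epsilon)^{O(\log k)}$ examples, which is polynomial for each fixed $k$. With shared random bits, expected error $(1+\alpha)\mathrm{opt}+\epsilon$ takes a number of examples polynomial in $d$, $k$ and $1/\epsilon$, for each fixed $\alpha>0$. The earlier distribution-free guarantees known to us multiply opt by a factor of order $k$.

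We also study rules that treat all labels alike. Majority voting needs only polynomially many examples when $H$ contains a Bayes classifier. Without that assumption, learners with shared random bits can still be made to agree on a near-optimal winner at almost all inputs, but we prove that such agreement can require $2^{\Omega(1/\sqrt\epsilon)}$ examples. The results concern sample size; the learners are not in general computationally efficient.

## 1 Introduction

A classifier for $k$ label classes is often assembled from parts that are trained separately. Goldberg [11, 12] turned the most extreme such division into a model of learning. Each class goes to its own unsupervised learner, which returns a discriminant function, and the highest score determines the label. The question behind the model is what a learning system loses when none of its parts sees all the labels. The motivation in [11] comes from problems with many overlapping classes, while its theorems treat two classes that are separable or subject to uniform noise.

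The next division to consider gives each learner two classes. This is the widely used one-versus-one (1-v-1) method [9, 13]. Goldberg's reservation about it is that there is no evident principle for combining the pairwise classifiers. For instance, the decision DAG of Platt, Cristianini and Shawe-Taylor [16] gives different labels different roles.

For separable classes the choice of rule hardly matters, since accurate pairwise classifiers let the true label win all its matches. For overlapping classes there are three difficulties.

1. The errors of the pairwise classifiers add up. If each minimizes its own error, a union bound gives only $(k-1)\,\mathrm{opt}+\epsilon$.
2. The votes may form cycles, so that no label wins all its matches.
3. The classifier for labels $i$ and $j$ matters only at inputs where these labels are in contention. That region depends on classes its learner never sees.

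Exact pairwise Bayes classifiers would combine into an optimal classifier. However, they can be arbitrarily complicated even when the overall Bayes classifier is simple, so this gives no distribution-free sample bound.

### 1.1 Main Research Questions

We ask whether learners that see two classes each can compete with a learner that sees them all, and which combining rules allow them to do so. As in [11], we restrict what the learners see and how their outputs are used, and leave them otherwise free.

The answer to the first question is yes, for every learnable $H$. The table lists our upper bounds, omitting the confidence parameter. Starred rows use shared random bits and bound the expected error.

| Combining rule | Assumption on the data | Error | Sample size |
|---|---|---|---|
| Knockout | none | $\mathrm{opt}+\epsilon$ | $d(k/\epsilon)^{O(\log k)}$ |
| Decision DAG | none | $\mathrm{opt}+\epsilon$ | $d(k/\epsilon)^{O(k)}$ |
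| Group stage, then knockout* | none | $(1+\alpha)\mathrm{opt}+\epsilon$ | $d(k/\epsilon)^{O(\log(2/\alpha))}$ |
| Majority vote | Bayes classifier in $H$ | $\mathrm{opt}+\epsilon$ | $d(k/\epsilon)^{O(1)}$ |
| Any rule that respects outright winners* | none | $\mathrm{opt}+\epsilon$ | $d\,2^{\mathrm{poly}(k/\epsilon)}$ |

The first three rows come from our main result, Theorem 1. It makes use of the unequal treatment of labels. A learner whose match comes late in the tournament prepares for every classifier that the earlier learners could have produced, and so need not know which ones they did produce.

The last row is obtained by making the learners agree on a winner. Theorem 4 shows that agreement has an exponential cost, already for three labels and decision stumps. Thus sample-efficient pairwise learners must sometimes contradict one another, and Theorem 1 shows how to make the contradictions harmless.

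Allwein, Schapire and Singer [1] bound multiclass error in terms of binary errors. Daniely, Sabato and Shalev-Shwartz [6] compare the hypothesis classes that 1-v-1 and other methods can represent. They show that all-pairs linear classifiers can represent multiclass linear ones, which does not say that separate training finds a good representation. Recently Diakonikolas, Kane and Ma [7] used separately trained pairs to learn multiclass linear classifiers with error $kC\cdot\mathrm{opt}+k^2\epsilon$, where $C$ is the approximation factor of the binary learner. Their reduction is computationally efficient, which ours in general is not.

The closest construction to Theorem 1 is the filter tree of Beygelzimer, Langford and Ravikumar [5], including its all-pairs variant. It is also a knockout tournament. However, each round is trained on examples filtered by the classifiers already learned, and its guarantee is in terms of regret to Bayes classifiers. We remove the communication between rounds by using multi-group learning [18], in the form of the decision-list algorithm of Tosh and Hsu [19] and Globus-Harris, Kearns and Roth [10]. Other borrowed ideas are credited where they are used.

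### 1.2 Formalizing the Pairwise Framework

Let $X$ be a domain and $[k]=\{1,\dots,k\}$ the set of labels, with $k\ge2$. Examples $(x,y)$ come from an arbitrary distribution $P$ on $X\times[k]$. A classifier $f:X\to[k]$ has error $\mathrm{err}(f)=P(f(x)\ne y)$. For a class $H$ of classifiers, put $\mathrm{opt}=\inf_{h\in H}\mathrm{err}(h)$. We take $\epsilon,\delta\in(0,\frac12]$ and make the usual measurability assumptions.

A sample of $m$ independent examples is drawn. The *pairwise learner* for $\{i,j\}$ receives only the examples labeled $i$ or $j$. It knows $i$, $j$, $H$, $m$ and the accuracy parameters, and it returns a classifier $g_{ij}=g_{ji}:X\to\{i,j\}$. Where stated, the learners and the combining rule share random bits that are independent of the data.

A *combining rule* maps the votes $g_{ij}(x)$ to a label $f(x)$. It has no other access to $x$ or to the sample. We say that $i$ *beats* $j$ at $x$ if $g_{ij}(x)=i$. A label that beats all others is an *outright winner*, and a rule *respects outright winners* if it chooses such a label whenever one exists. *Majority vote* chooses a label with the most wins.

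### 1.3 Notation and Terminology

For $A\subseteq X$ write
$$\mu_i(A)=P(x\in A,\ y=i),\qquad \nu_{ij}=\mu_i-\mu_j .$$
The accuracy of $f$ is $\mathrm{acc}(f)=1-\mathrm{err}(f)=\sum_i\mu_i(f=i)$. Let $\hat\mu_i(A)$ be the number of sampled examples in $A$ with label $i$, divided by $m$, and put $\hat\nu_{ij}=\hat\mu_i-\hat\mu_j$. The learner for $\{i,j\}$ can evaluate $\hat\mu_i$ and $\hat\mu_j$.

Let $\mathcal B=\{h^{-1}(i):h\in H,\ i\in[k]\}$ be the family of decision regions, and let $d\ge1$ be its V-C dimension. If $H$ has Natarajan dimension $d_N\ge1$, then $d=O(d_N\log k)$, and even an unrestricted learner needs $\Omega(d_N)$ examples for small constant $\epsilon$ and $\delta$ (see [4, 6]). So $d$ is finite whenever $H$ is learnable, and we assume that it is.

A family of sets, or of functions with finite range, has *order* $s\ge1$ if it has at most $(eN/d)^{ds}$ distinct restrictions to any $N\ge d$ points. By Sauer's lemma $\mathcal B$ has order 1. Counting restrictions gives two rules.

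- Applying a fixed pointwise operation to members of families of orders $s_1,\dots,s_n$ gives a family of order $s_1+\dots+s_n$. In particular $H$ has order $k$.
- A union of $M$ families of order $s$ has order $s+\ln M$.

The sample is *$\eta$-accurate* on a family $\mathcal A$ of sets if $|\hat\mu_i(A)-\mu_i(A)|\le\eta$ for all $i$ and all $A\in\mathcal A$.

## 2 General Results

We begin with the one statistical fact needed for the upper bounds.

**Lemma 1.** *If $\mathcal A$ has order $s$, then $O\big((ds\log(2s)+\log(k/\delta))/\eta^2\big)$ examples suffice for the sample to be $\eta$-accurate on $\mathcal A$ with probability at least $1-\delta$.*

*Proof.* If $\mathcal A$ shatters $N\ge d$ points, then $2^N\le(eN/d)^{ds}$, so $N=O(ds\log(2s))$. For a family of V-C dimension $v$, a sample of size $O((v+\log(1/\delta))/\eta^2)$ estimates all its probabilities to within $\eta$, with probability at least $1-\delta$ [3]. Apply this to $\{A\times\{i\}:A\in\mathcal A\}$ for each $i$, with $\delta/k$ in place of $\delta$. ♢

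An *elimination rule with $R$ rounds* partitions the labels into groups and gives each pair of labels a round number. Pairs inside a group have number 0, and other pairs have numbers in $\{1,\dots,R\}$. At an input $x$ the rule proceeds as follows.

- In round 0, each group keeps one label with the most wins inside the group, breaking ties by index. The other labels are eliminated.
- In round $t\ge1$, the rule selects disjoint pairs of surviving labels, each pair having round number $t$. The selection depends only on votes of pairs with smaller round numbers. The selected pairs *meet*, and the loser in each is eliminated.

Exactly one label must survive round $R$, and it is $f(x)$. Define
$$\mathrm{conf}(h)=P\big(h(x)\ne y,\text{ and }h(x)\text{ and }y\text{ lie in the same group}\big).$$
This is zero when all groups are singletons.

**Theorem 1.** *For every class $H$ and every elimination rule with $R\le k$ rounds, there are pairwise learners that use*
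$$m=(k/\epsilon)^{O(R+1)}\,\big(d+\log(1/\delta)\big)$$
*examples and have the following property. For every distribution $P$, with probability at least $1-\delta$,*
$$\mathrm{err}(f)\le\mathrm{err}(h)+\mathrm{conf}(h)+\epsilon\qquad\text{for all }h\in H.$$

*Proof.* Put $\beta=\epsilon/(3k^2(R+1))$ and $L=\lceil1/\beta\rceil$.

Given $h\in H$ and pairwise classifiers, we follow the prediction of $h$ through the tournament. Let $h_0(x)$ be the label kept by the group of $h(x)$. For $t\ge1$, let $h_t(x)=h_{t-1}(x)$ if that label survives round $t$, and otherwise let $h_t(x)$ be the label that eliminates it. Then $h_t(x)$ always survives round $t$, so $h_R=f$.

*The families used in each round.* We define families $\mathcal G_t$ of sets and $\mathcal L_t$ of two-valued functions by induction. Let $\mathcal G_0=\mathcal B\cup\{\emptyset\}$. Let $\mathcal L_t$ consist of the decision lists with at most $L$ tests, each test being membership in a set of $\mathcal G_t$. The two output values stand for the two labels of a pair.

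For $t\ge1$, let $\mathcal G_t$ consist of $\emptyset$ and all sets
$$G_{ab}=\{x:\ h_{t-1}(x)=a,\text{ and }a\text{ meets }b\text{ in round }t\}. \tag{1}$$
Here $a\ne b$ range over the labels, $h$ ranges over $H$, and the classifier of each pair with round number $u<t$ ranges over all of $\mathcal L_u$. These choices determine the set (1). The families depend on $H$ and the rule, but not on the sample.

*The learners.* The learner for a pair $\{i,j\}$ with round number $t$ runs the algorithm of [10, 19] on $\mathcal G_t$.

1. Start with a constant classifier $g$.
2. While some $G\in\mathcal G_t$ and some ordering $(a,b)$ of $\{i,j\}$ satisfy $\hat\nu_{ab}(G\cap\{g=b\})>\beta$, redefine $g$ to be $a$ on $G$.
3. Return $g_{ij}=g$.

Each update raises $\hat\mu_i(g=i)+\hat\mu_j(g=j)$ by more than $\beta$, and this quantity lies in $[0,1]$. So there are at most $L$ updates, and $g_{ij}\in\mathcal L_t$.

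*The sample size.* We claim that $\mathcal G_t$ has order $s_t=2(3k^2L)^t$. This holds for $t=0$. If $\mathcal G_u$ has order $s_u$, then padding lists with empty tests shows that $\mathcal L_u$ has order $Ls_u+L+1\le3Ls_u$. For fixed $(a,b)$, the set (1) is a fixed function of $h$ and at most $k^2/2$ lists. So $\mathcal G_t$ has order
$$k+\tfrac{k^2}{2}\cdot3Ls_{t-1}+\ln k^2\le3k^2Ls_{t-1},$$
which proves the claim.

It follows that the sets $G\cap\{g=b\}$, with $G\in\mathcal G_t$, $g\in\mathcal L_t$ and $t\le R$, form a family of order $(k/\epsilon)^{O(R+1)}$. By Lemma 1, a sample of the stated size is $\beta$-accurate on this family with probability at least $1-\delta$. Assume that it is. The stopping condition then gives, for every ordered pair $(a,b)$ with round number $t$,
$$\nu_{ab}(G\cap\{g_{ab}=b\})\le3\beta\qquad\text{for all }G\in\mathcal G_t. \tag{2}$$

*The error.* Fix $h\in H$, and form $h_0,\dots,h_R$ from the classifiers actually returned. If $h(x)$ beats every other label in its group, then $h_0(x)=h(x)$. Write $a\sim b$ for distinct labels in the same group. Summing over ordered pairs and using (2),
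$$\mathrm{acc}(h)-\mathrm{acc}(h_0)\le\sum_{a\sim b}\mu_a(h=a,\ g_{ab}=b)\le\sum_{a\sim b}\big(\mu_b(h=a)+3\beta\big)\le\mathrm{conf}(h)+3k^2\beta .$$

Now let $t\ge1$. The prediction changes from $a$ to $b$ in round $t$ exactly on $G_{ab}\cap\{g_{ab}=b\}$. The set $G_{ab}$ belongs to $\mathcal G_t$, because the earlier classifiers belong to their families $\mathcal L_u$. It is empty unless $\{a,b\}$ has round number $t$. Therefore (2) gives
$$\mathrm{acc}(h_{t-1})-\mathrm{acc}(h_t)=\sum_{a\ne b}\nu_{ab}(G_{ab}\cap\{g_{ab}=b\})\le3k^2\beta .$$
Adding the $R+1$ inequalities yields $\mathrm{acc}(h)-\mathrm{acc}(f)\le\mathrm{conf}(h)+\epsilon$. ♢

Two familiar rules are special cases. A *knockout* places the labels at the leaves of a balanced binary tree and holds a match at each internal node. The *decision DAG* [16] repeatedly matches the smallest surviving label against the largest.

**Corollary 1.** *For every $H$, pairwise learners can attain error at most $\mathrm{opt}+\epsilon$ with probability at least $1-\delta$, under every distribution. With a knockout, $(k/\epsilon)^{O(\log k)}(d+\log(1/\delta))$ examples suffice. With the decision DAG, $(k/\epsilon)^{O(k)}(d+\log(1/\delta))$ suffice.*

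*Proof.* Use singleton groups. In a knockout two labels can meet only at their lowest common ancestor. Its height serves as their round number, and $R=\lceil\log_2k\rceil$. In the decision DAG, labels $i<j$ can meet only in round $k-(j-i)$, and $R=k-1$. ♢

A random group stage removes $k$ from the exponent.

**Corollary 2.** *Let $0<\alpha\le1$. For every $H$, pairwise learners with shared random bits can attain expected error at most $(1+\alpha)\mathrm{opt}+\epsilon$ under every distribution, from $d\,(k/\epsilon)^{O(\log(2/\alpha))}$ examples.*

*Proof.* Let $R=\lceil\log_2(1/\alpha)\rceil$. We use accuracy $\epsilon/2$ and failure probability $\epsilon/2$. If $2^R\ge k$, apply Corollary 1. Otherwise assign the labels independently and uniformly to $2^R$ groups. Hold a knockout among the group winners, with byes for empty groups, and apply Theorem 1 to the resulting rule. Two distinct labels share a group with probability $2^{-R}$, so for each $h$ the expectation of $\mathrm{conf}(h)$ is at most $\alpha\,\mathrm{err}(h)$. ♢

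Taking $\alpha$ of order $\epsilon$ and comparing with Corollary 1, we obtain expected error $\mathrm{opt}+\epsilon$ from
$$d\,(k/\epsilon)^{O(\log\min\{k,\,1/\epsilon\})}$$
examples. This is polynomial when either $k$ or $\epsilon$ is fixed.

At the other extreme, Theorem 1 with a single group gives error $2\,\mathrm{opt}+\epsilon$ for majority vote. In that case each learner needs only $O(k^2/\epsilon)$ calls to a procedure that maximizes a signed count of sample points over $\mathcal B$.

## 3 Treating All Label Classes Alike

The learners of Corollary 1 do different amounts of work according to their round numbers. In sections 3.1 and 3.2 every pair runs the same algorithm. Section 3.3 shows that the approach of section 3.2 cannot be made sample-efficient.

### 3.1 Majority Vote When the Class Contains a Bayes Classifier

A *Bayes classifier* minimizes error among all functions from $X$ to $[k]$. We make no assumption about the gaps between label probabilities, or about how the non-optimal labels compare with one another.

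**Theorem 2.** *For every $H$ there are pairwise learners, all running the same algorithm, that use $(k/\epsilon)^{O(1)}(d+\log(1/\delta))$ examples and have the following property. If $H$ contains a Bayes classifier for $P$, then with probability at least $1-\delta$ majority vote has error at most $\mathrm{opt}+\epsilon$, however ties are broken.*

We use Landau's observation [15] that a label $w$ with the most wins reaches every other label $i$ in at most two steps. That is, either $w$ beats $i$, or $w$ beats some $j$ that beats $i$. (Otherwise $i$ would beat $w$ and everything that $w$ beats, and so would have more wins.) Because of this, two levels of preparation suffice for any $k$.

**The Algorithm.** Say that a set has *size at most $a$* if it is given by a formula in $\cup$, $\cap$ and complement with at most $a$ occurrences of members of $\mathcal B$. The sets $\emptyset$ and $X$ have size 0. Put
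$$L=\lceil8k^3/\epsilon\rceil,\qquad s=(L+1)^2,\qquad \eta=1/(12L^3),$$
$$(a_1,\tau_1)=(1,\ 2\eta),\qquad (a_2,\tau_2)=(L+1,\ 6L\eta).$$
For $l\in\{1,2\}$, call $G$ an *$l$-certificate for $(i,j)$* if it has size at most $a_l$, and $\hat\nu_{ij}(G\cap T)\ge-\tau_l$ for every $T$ of size at most $s$.

1. For both orderings $(i,j)$ of the pair and for $l=1,2$, build a set $A^l_{ij}$ as follows. Start with $A=\emptyset$. While some $l$-certificate $G$ for $(i,j)$ has $\hat\mu_i(G\setminus A)>1/L$, replace $A$ by $A\cup G$.
2. Let $r_{ij}(x)$ be the least $l$ with $x\in A^l_{ij}$, or 3 if there is none.
3. Vote for $i$ if $r_{ij}(x)<r_{ji}(x)$, for $j$ if $r_{ji}(x)<r_{ij}(x)$, and arbitrarily otherwise.

**Proving That the Algorithm is PAC.** There are $2^{O(s)}$ shapes of formula of size at most $2s$, so the sets they define have order $O(s)$. By Lemma 1 we may assume that the sample is $\eta$-accurate on these sets. They include every set whose empirical measure is used below.

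Each $A^l_{ij}$ is a union of at most $L$ certificates, so its size is at most $La_l$. It satisfies
$$\mu_i(G\setminus A^l_{ij})\le1/L+\eta\qquad\text{for every }l\text{-certificate }G\text{ for }(i,j), \tag{3}$$
$$\nu_{ij}(A^l_{ij}\cap T)\ge-L\tau_l-2\eta\qquad\text{for every }T\text{ of size at most }L+1. \tag{4}$$
Inequality (3) follows from the stopping condition. For (4), let $G_1,G_2,\dots$ be the certificates that were added. Then $A^l_{ij}\cap T$ is the disjoint union of the sets $G_n\cap T_n$, where $T_n=T\setminus(G_1\cup\dots\cup G_{n-1})$. Each $T_n$ has size at most $L+1+La_l\le s$, so each piece has $\hat\nu_{ij}$-measure at least $-\tau_l$. Sum over the pieces and use $\eta$-accuracy.

Let $h\in H$ be a Bayes classifier, and put $B_i=h^{-1}(i)$. On subsets of $B_i$, every $\nu_{ij}$ is a nonnegative measure bounded above by $\mu_i$. In particular $B_i$ is a 1-certificate for $(i,j)$.

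Put $Z_{ij}=B_i\cap A^1_{ji}$, a set of size at most $L+1$. Applying (4) to $(j,i)$ with $T=B_i$ gives
$$0\le\nu_{ij}(E)\le4L\eta\qquad\text{for all }E\subseteq Z_{ij}. \tag{5}$$
For $w\notin\{i,j\}$ and $E\subseteq Z_{ij}$ it follows that $\nu_{jw}(E)=\nu_{iw}(E)-\nu_{ij}(E)\ge-4L\eta$. Hence $Z_{ij}$ is a 2-certificate for $(j,w)$.

The excess error of the majority vote $f$ is
$$\mathrm{err}(f)-\mathrm{err}(h)=\sum_{i\ne w}\nu_{iw}(B_i\cap\{f=w\}).$$
Fix $i\ne w$. We claim that $B_i\cap\{f=w\}$ is covered by the following subsets of $B_i$:

- (a) $B_i\setminus A^1_{ij}$, for $j\ne i$;
- (b) $Z_{iw}$;
- (c) $Z_{ij}\setminus A^2_{jw}$, for $j\notin\{i,w\}$;
- (d) $Z_{ij}\cap A^l_{wj}$, for $j\notin\{i,w\}$ and $l=1,2$.

Suppose that $x\in B_i$, that $f(x)=w$, and that $x$ lies in no set of type (a). Then $r_{ij}(x)=1$ for all $j\ne i$. So any $j$ that beats $i$ has $r_{ji}(x)=1$, which means $x\in Z_{ij}$. If $w$ beats $i$, we are in case (b). Otherwise $w$ beats some $j$ that beats $i$, and $x\in Z_{ij}$. If $x$ is not in the set (c) for this $j$, then $r_{wj}(x)\le r_{jw}(x)\le2$, and we are in case (d). This proves the claim.

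We now bound the $\nu_{iw}$-measure of each covering set.

- Type (a) has measure at most $1/L+\eta$, by (3).
- Type (b) has measure at most $4L\eta$, by (5).
- For type (c), use $\nu_{iw}\le\mu_i=\mu_j+\nu_{ij}$. By (3) and (5) the measure is at most $1/L+\eta+4L\eta$.
- For type (d), use $\nu_{iw}=\nu_{ij}-\nu_{wj}$. By (4) and (5) the measure is at most $4L\eta+6L^2\eta+2\eta$.

Each bound is at most $2/L$. There are at most $4k$ sets for each of fewer than $k^2$ pairs $(i,w)$. The excess error is therefore at most $8k^3/L\le\epsilon$. ♢

### 3.2 Learners That Agree on a Winner

We return to arbitrary distributions. With a larger sample, the learners can make the choice of combining rule almost irrelevant.

**Theorem 3.** *For every $H$ there are pairwise learners, all running the same algorithm with shared random bits, that use $d\,2^{\mathrm{poly}(k/\epsilon)}$ examples and have the following properties for every $P$. An outright winner exists with probability at least $1-\epsilon$, taken over the sample, the random bits and the test input. Every rule that respects outright winners has expected error at most $\mathrm{opt}+\epsilon$.*

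The learners choose a level of complexity at which, on average, little would be gained by moving up one level. This device comes from strong regularity lemmas [2]. Related ideas for predictors appear in work on multicalibration [14] and supersimulators [8]. Here it forces estimates made from different data to be consistent with a single distribution over the labels.

**The Algorithm.** Put
$$\theta=\epsilon/4,\qquad \xi=\theta^2/(16k^3),\qquad \sigma=\theta\xi^2/3,\qquad N=\lceil k/\sigma\rceil,\qquad K=\tbinom k2,$$
and let $Q=\{0,1/N,\dots,1\}$. Let $\mathcal F_0$ be the constant functions into $Q$. Let $\mathcal F_{t+1}$ consist of all functions
$$x\mapsto\phi\big(h(x),p_1(x),\dots,p_K(x)\big),$$
where $h\in H$, the functions $p_1,\dots,p_K$ lie in $\mathcal F_t$, and $\phi:[k]\times Q^K\to Q$ is arbitrary. These families increase with $t$ and are closed under $p\mapsto1-p$. Define the loss
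$$\Lambda_{ij}(p)=\int(1-p)^2\,d\mu_i+\int p^2\,d\mu_j .$$

1. From the shared randomness, draw $t$ uniformly from $\{0,\dots,N-1\}$ and $\lambda_1,\dots,\lambda_k$ uniformly from $[1,1+\theta]$, all independently.
2. Choose $p_{ij}\in\mathcal F_t$ to minimize the empirical version of $\Lambda_{ij}$, and put $p_{ji}=1-p_{ij}$.
3. Vote for $i$ at $x$ if $\lambda_ip_{ij}(x)>\lambda_jp_{ji}(x)$, and otherwise for $j$.

**Proving That the Algorithm is PAC.** If $\mathcal F_t$ has order $s$, then $\mathcal F_{t+1}$ has order $k+Ks+k(N+1)^K\ln(N+1)$. So the level sets of members of $\mathcal F_N$ form a family of order $2^{\mathrm{poly}(k/\epsilon)}$. By Lemma 1, except with probability $\theta$ the sample is $\eta$-accurate on this family, where $\eta=\sigma/(2k^2(N+1))$. Assume that it is. Every loss $\Lambda_{ij}(p)$ is then estimated to within $2(N+1)\eta$. Hence
$$\sum_{i<j}\Lambda_{ij}(p_{ij})\le e_t+\sigma,\qquad\text{where }\ e_t=\sum_{i<j}\inf_{p\in\mathcal F_t}\Lambda_{ij}(p).$$
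The numbers $e_t$ are nonincreasing and lie in $[0,k]$. So the average of $e_t-e_{t+1}$ over $t$ is at most $k/N\le\sigma$.

Fix $h\in H$. Partition $X$ into cells according to the values of $h$ and all the $p_{ij}$. For a cell $c$ of positive probability $P(c)=\sum_i\mu_i(c)$, put $v_i=\mu_i(c)/P(c)$ and
$$\Delta(c)=\sum_{i<j}(v_i+v_j)\Big(p_{ij}(c)-\frac{v_i}{v_i+v_j}\Big)^2 ,$$
omitting terms with $v_i+v_j=0$.

Replacing each $p_{ij}$ on each cell by $v_i/(v_i+v_j)$ lowers the total loss by exactly $\sum_cP(c)\Delta(c)$. Rounding the new values to $Q$ raises it by at most $k/N^2\le\sigma$, and produces members of $\mathcal F_{t+1}$. Therefore
$$\sum_cP(c)\Delta(c)\le e_t-e_{t+1}+2\sigma .$$
The average of the right side over $t$ is at most $3\sigma=\theta\xi^2$. By Markov's inequality, except with probability $\theta$ the test input lies in a cell with $\Delta(c)\le\xi^2$. Since $v_i+v_j\le1$, in such a cell
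$$|(v_i+v_j)\,p_{ij}(c)-v_i|\le\xi\qquad\text{for all }i\ne j. \tag{6}$$

The cells do not depend on $\lambda_1,\dots,\lambda_k$. Fix a cell satisfying (6), and let $w$ maximize $\lambda_wv_w$. Then $v_w\ge1/(2k)$. For any $i$ with $v_i\ge1/(2k)$, the number $\lambda_iv_i$ is uniform on an interval of length at least $\theta/(2k)$. For each $j\ne i$, it therefore lies within $4\xi$ of $\lambda_jv_j$ with probability at most $16k\xi/\theta$.

By a union bound, except with probability $16k^3\xi/\theta=\theta$ we have $\lambda_wv_w-\lambda_jv_j>4\xi$ for all $j\ne w$. In that case (6) gives
$$(v_w+v_j)\big(\lambda_wp_{wj}(c)-\lambda_jp_{jw}(c)\big)\ge\lambda_wv_w-\lambda_jv_j-4\xi>0,$$
so $w$ is an outright winner throughout the cell. Its accuracy on the cell is $v_w\ge v_{h(c)}/(1+\theta)\ge v_{h(c)}-\theta$.

The three exceptional events have total probability at most $3\theta$. So an outright winner exists with probability at least $1-3\theta$, and the expected error is at most $\mathrm{err}(h)+4\theta=\mathrm{err}(h)+\epsilon$. Take the infimum over $h$. ♢

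### 3.3 The Cost of Agreement for Decision Stumps

Let $k=3$ and $X=\{0,1\}^n\cup\{\bot_1,\bot_2,\bot_3\}$. Every member of the class $H_n$ gives $\bot_i$ the label $i$. On the cube it is either constant or has the form "2 if $x_t=v$, otherwise 1", with $t\in[n]$ and $v\in\{0,1\}$. Thus $|H_n|=2n+3$ and $d=O(\log(2n))$. With three labels, an outright winner fails to exist exactly when the votes form a cycle.

**Theorem 4.** *Let pairwise learners for $H_n$, possibly with shared random bits, use $m$ examples and be combined by a rule that respects outright winners. Suppose that for every distribution the expected error is at most $\mathrm{opt}+\epsilon$ and the probability of a cycle at the test input is at most $\kappa$. Then*
$$m\ge2^n\,(1-1728\,n^2\epsilon-408\,n\kappa).$$

The proof builds up a random function one variable at a time, in the manner of Razborov's argument about submodular complexity measures [17].

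*Proof.* Functions $\rho_1,\rho_2,\rho_3:\{0,1\}^n\to[0,1]$ define a distribution as follows. Draw $y\in[3]$, $x\in\{0,1\}^n$ and $U\in[0,1]$ independently and uniformly. Output $(x,y)$ if $U<\rho_y(x)$, and output $(\bot_y,y)$ otherwise.

Let $\omega$ consist of $m$ such triples $(y,x,U)$ together with all random bits. We use the same $\omega$ for every distribution. Then $g_{ij}$ is determined by $\omega$, $\rho_i$ and $\rho_j$.

Put $\gamma=1/(32n)$. All distributions below have $\rho_1\ge1/4$, so each point of the cube has probability at least $2^{-n}/12$. We use two facts, in which probabilities are over $\omega$ and a uniform point of the cube.

- (i) A cycle has probability at most $12\kappa$.
- (ii) Suppose that $H_n$ contains the Bayes classifier, and that at every point of the cube the largest $\rho_i$ exceeds the others by at least $\gamma$. Then the Bayes label loses a match with probability at most $3\epsilon/\gamma+12\kappa$.

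Fact (i) is immediate. For (ii), a lost match implies either a cycle or a non-Bayes prediction, and a non-Bayes prediction at one point adds at least $2^{-n}\gamma/3$ to the error.

Let $F:\{0,1\}^n\to\{0,1\}$ and $z\in\{0,1\}^n$ be uniform and independent of each other and of $\omega$. For $0\le t\le n$ and $0\le j\le4n$ put
$$F_t(x)=F(x_1,\dots,x_t,z_{t+1},\dots,z_n),\qquad a_{t,j}=\tfrac14+j\gamma+\tfrac12F_t .$$
For $t\ge1$, let $b_{t,j}$ equal $a_{t,j}$ on the half-cube $\{x_t=z_t\}$ and 0 elsewhere. Note that $F_{t-1}=F_t$ on this half-cube.

A *link* is a choice $\rho_1=a_{u,j}$ and $\rho_2=b_{t,j'}$, with $u\in\{t-1,t\}$ and $|j-j'|=1$. A link is *faulty* if either of the following happens.

- At $z$, the classifier $g_{12}$ votes for the label with the smaller value $\rho_i(z)$.
- With $\rho_3\equiv\frac12$, the votes at $z$ form a cycle.

Given $z$, the function $F_t$ is a uniformly random function of $t$ bits, so $F_t$ is independent of $z$. The link is determined by $(F_t,z_t)$, and conditioned on these, $z$ is uniform on a half-cube. Replacing a uniform point by $z$ therefore at most doubles the bounds in (i) and (ii).

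To bound the first kind of fault we may take $\rho_3\equiv0$, since $g_{12}$ does not depend on $\rho_3$. Then $\rho_1-\rho_2$ is constantly $\gamma$ or constantly $-\gamma$ on the half-cube, and is at least $\frac14$ elsewhere. So (ii) applies. Fact (i) bounds the second kind. Each link is thus faulty with probability at most $6\epsilon/\gamma+48\kappa$.

Now condition on $F(z)=1$. Let $F'$ be $F$ with its value at $z$ changed to 0, and define $a'$ and $b'$ from $F'$. Each of $(F,z)$ and $(F',z)$ has the original law conditioned on an event of probability $\frac12$. So a link built from either is faulty with probability at most $12\epsilon/\gamma+96\kappa$. Consider the two sequences
$$a_{0,0},\ b_{1,1},\ a_{1,2},\ \dots,\ b_{n,2n-1},\ a_{n,2n}$$
$$a'_{n,2n},\ b'_{n,2n+1},\ a'_{n-1,2n+2},\ \dots,\ b'_{1,4n-1},\ a'_{0,4n}.$$
The $a$-terms serve as $\rho_1$ and the $b$-terms as $\rho_2$. Consecutive terms within a sequence form links, $4n$ in all, and in each link the later term is larger at $z$. The two end terms are the constants $a_{0,0}\equiv\frac34$ and $a'_{0,4n}\equiv\frac38$.

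Say that a term *passes* if its label beats label 3 at $z$ when $\rho_3\equiv\frac12$. This is well defined, since that vote does not depend on the remaining class. We have three facts about passing.

1. By (ii) with $\rho_2\equiv0$, the first term passes and the last does not, except with probability $6\epsilon/\gamma+24\kappa$.
2. If a link is not faulty and its earlier term passes, then so does its later term. Otherwise the later label would beat the earlier, the earlier would beat 3, and 3 would beat the later, which is a cycle.
3. The terms $a_{n,2n}$ and $a'_{n,2n}$ differ only at $z$. They produce the same sample unless $z$ is among the $m$ cube points in $\omega$, which has probability at most $m2^{-n}$. When the samples agree, either both terms pass or neither does.

If none of these exceptional events occurred and no link were faulty, passing would propagate from the first term to the last, a contradiction. Hence
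$$1\le4n\Big(\frac{12\epsilon}{\gamma}+96\kappa\Big)+\frac{6\epsilon}{\gamma}+24\kappa+m2^{-n}\le1728\,n^2\epsilon+408\,n\kappa+m2^{-n}.\qquad\diamondsuit$$

**Discussion.** Take $\kappa=\epsilon$, and let $n$ be a small constant multiple of $1/\sqrt\epsilon$. Learners with the properties in Theorem 3 then need $2^{\Omega(1/\sqrt\epsilon)}$ examples for $H_n$. By Corollary 1, a knockout needs only $\mathrm{poly}(1/\epsilon)$ examples for the same class.

Comparing per-class scores, with ties broken by a fixed order, never produces a cycle. So the same example shows that when classes overlap, seeing two classes at a time can be exponentially better than seeing one.

## 4 Conclusion and Open Problems

For a fixed number of labels, agnostic learning never requires any learner to see more than two classes, and the restriction costs only a polynomial factor in sample size. The knockout and the decision DAG both achieve this. Pairwise learners can also be made to agree on a winner, but in the worst case only at exponential cost.

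The main open question is whether error $\mathrm{opt}+\epsilon$ can be attained for all distributions with a sample size polynomial in $k$ and $1/\epsilon$ together. Our bound is quasi-polynomial, and we have no lower bound that excludes a polynomial one. The same question is open for majority vote even with a fixed number of labels, since Theorem 4 restricts only learners that avoid cycles.

The learners for later rounds search families much richer than $H$. It would be useful to know which efficiently learnable classes have efficient pairwise learners with the guarantee of Corollary 1. Finally, our results concern overlapping classes, and do not address the question in [11] about two unsupervised learners on separable data.

## References

1. E.L. Allwein, R.E. Schapire and Y. Singer (2000). Reducing Multiclass to Binary: A Unifying Approach for Margin Classifiers. *Journal of Machine Learning Research* **1**, 113–141.
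2. N. Alon, E. Fischer, M. Krivelevich and M. Szegedy (2000). Efficient Testing of Large Graphs. *Combinatorica* **20**, 451–476.
3. M. Anthony and P.L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
4. S. Ben-David, N. Cesa-Bianchi, D. Haussler and P.M. Long (1995). Characterizations of Learnability for Classes of $\{0,\dots,n\}$-Valued Functions. *Journal of Computer and System Sciences* **50**, 74–86.
5. A. Beygelzimer, J. Langford and P. Ravikumar (2009). Error-Correcting Tournaments. arXiv:0902.3176.
6. A. Daniely, S. Sabato and S. Shalev-Shwartz (2012). Multiclass Learning Approaches: A Theoretical Comparison with Implications. *Procs. of NIPS*. arXiv:1205.6432.
7. I. Diakonikolas, D.M. Kane and M. Ma (2026). Robust Learning of Multi-Index Models under Logconcave Distributions via Weak Partial Learners. arXiv:2610.41961.
8. C. Dwork and P. Tankala (2025). Supersimulators. Preprint.
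9. J.H. Friedman (1996). Another Approach to Polychotomous Classification. Technical report, Stanford University.
10. I. Globus-Harris, M. Kearns and A. Roth (2022). An Algorithmic Framework for Bias Bounties. *Procs. of FAccT*.
11. P.W. Goldberg (2001). When Can Two Unsupervised Learners Achieve PAC Separation? *Procs. of 14th COLT conference*.
12. P.W. Goldberg (2006). Some Discriminant-Based PAC Algorithms. *Journal of Machine Learning Research* **7**, 283–306.
13. T. Hastie and R. Tibshirani (1998). Classification by Pairwise Coupling. *Annals of Statistics* **26**, 451–471.
14. Ú. Hébert-Johnson, M.P. Kim, O. Reingold and G.N. Rothblum (2018). Multicalibration: Calibration for the (Computationally-Identifiable) Masses. *Procs. of ICML*.
15. H.G. Landau (1953). On Dominance Relations and the Structure of Animal Societies: III. The Condition for a Score Structure. *Bulletin of Mathematical Biophysics* **15**, 143–148.
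16. J.C. Platt, N. Cristianini and J. Shawe-Taylor (2000). Large Margin DAGs for Multiclass Classification. *Procs. of 12th NIPS conference*.
17. A.A. Razborov (1992). On Submodular Complexity Measures. In *Boolean Function Complexity*, Cambridge University Press.
18. G.N. Rothblum and G. Yona (2021). Multi-group Agnostic PAC Learnability. *Procs. of ICML*.
19. C. Tosh and D. Hsu (2022). Simple and Near-Optimal Algorithms for Hidden Stratification and Multi-group Learning. *Procs. of ICML*. arXiv:2112.12181.
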